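# COMPLEXITY REGULARIZATION OF PROBABILITY FORECASTS WHEN THE DISTORTION FUNCTION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Complexity regularization is tuned to a given distortion function. We show that for a dichotomous response, or for the conditional mean of a response in $[0,1]$, one randomized estimator serves all bounded proper distortion functions. Under each of them its risk is at most the approximation error of any function on a countable list, plus a complexity penalty and a remainder. Fix the distortion, and let the complexity be at most $n$ and of larger order than $n^{1/3}(\log n)^{2/3}$. Then the remainder is negligible, and the penalty is asymptotically minimax, constant included, even among estimators that know the distortion. The exponent $1/3$ cannot be lowered in bounds that are uniform over smooth distortions. For a response with three categories, no estimator has an excess risk that tends to zero uniformly over bounded proper distortions.

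## 1. Introduction

Barron (1991) estimates a function from $n$ observations by searching a list of candidates $f$, each with a description length $C(f)$. His estimator minimizes empirical distortion plus a penalty. Its risk is bounded in terms of an index of resolvability, the least value over the list of approximation error plus penalty. The penalty has order $\sqrt{C(f)/n}$ for a general bounded distortion, and order $C(f)/n$ for squared error and log-likelihood. Each distortion requires its own estimator.

An estimated probability, however, is commonly used in many decisions, whose costs the statistician does not know. When no candidate is exactly right, different decisions favor different candidates and call for different penalties. We ask whether one estimator can attain the index of resolvability of every distortion, each with the smallest penalty that this distortion admits.

For a dichotomous response we find that ignorance of the distortion costs about $n^{1/3}$ nats of description length. Once the complexity exceeds this level by more than a logarithmic factor, one estimator is asymptotically minimax for every bounded proper distortion. Below this level the cost is real. With only two candidates, every estimator has risk of order at least $n^{-2/3}$ for some smooth distortion under which one candidate is perfect, although order $1/n$ is attainable when that distortion is known. We determine the corresponding exponent for all degrees of smoothness between zero-one and squared error. With three response categories the cost does not tend to zero.

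For a known distortion, the relevant methods are the aggregating algorithm of Vovk (1998) and its analysis by Haussler, Kivinen and Warmuth (1998) and Audibert (2009). We express the penalty through the value of information of Stratonovich (1965). The duality involved is akin to that of Abernethy et al. (2009). Chernov and Vovk (2009) treat finitely many mixable distortions together, using the defensive forecasting of Vovk, Takemura and Shafer (2005).

Estimators that serve a whole family of distortions were named omnipredictors by Gopalan et al. (2022). Okoroafor, Kleinberg and Kim (2025) and Gibbs and Tibshirani (2025) obtain an excess risk of order $\sqrt{C/n}$, apart from logarithms, for all bounded proper distortions and a list of $e^C$ candidates. This is the right order for the hardest distortion, but only the square root of the right order for smooth ones. When the competitors are constant forecasts, as in Kleinberg et al. (2023), Frongillo et al. (2026) obtain the square-root rate for bounded distortions together with the rate $(\log n)/n$ for smooth ones. Our lower bound shows that this does not extend to general lists. The order $n^{1/3}$ also occurs in online isotonic regression and calibration (Kotłowski, Koolen and Malek 2016; Luo, Senapati and Sharan 2025), where the class of competitors is nonparametric.

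Our proof writes an arbitrary distortion as an exact average of distortions with short descriptions, each having nearly the same value of information as the original. We aggregate the list separately for each of these, and merge the results by defensive forecasting with the two-point randomization of Foster (1999). The passage to independent observations follows the transductive viewpoint of Kakade and Kalai (2005).

The estimator is explicit, but we make no claim of computational efficiency. Our nonrandomized version loses a factor of two. The upper and lower bounds on the cost of ignorance differ by a power of $\log n$.

EXAMPLE 1.1: CLASSIFICATION WITH UNCERTAIN COSTS

A user acts when the forecast exceeds a cost ratio $c$, which is drawn from a distribution known only to the user. If $c$ is fixed, the smallest penalty has order $\sqrt{C/n}$. If $c$ has a bounded density, it has order $C/n$. If the density is proportional to $|c-1/2|^{\alpha-1}$, with $0<\alpha<1$, it has order $(C/n)^{(1+\alpha)/2}$. Our estimator is the same for all of these users.

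EXAMPLE 1.2: ARTIFICIAL NEURAL NETWORKS

Let the list consist of networks with discretized weights and outputs in $[0,1]$. Suppose a user's costs have a bounded density supported in $[a,b]$. Suppose also that some network $f$ equals the true probability wherever the latter lies in $[a,b]$, and is on the correct side of $[a,b]$ elsewhere. Then this user's risk is $O(C(f)/n+((\log n)/n)^{2/3})$, even if no small network approximates the true probability in mean square. The same estimator achieves this for every such user, and the network may differ from one user to another.

## 2. Distortion Functions for Probability Forecasts

Let $(X_i,Y_i)_{i=1}^n$ be independent copies of $(X,Y)$, where $X$ takes values in an arbitrary measurable space and $0\le Y\le1$. Put $f^*(x)=E[Y\mid X=x]$. Throughout, $n\ge2$ and logarithms are natural.

For a cost ratio $c$, the loss from acting with probability $b$ is

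$$\ell_c(y,b)=c(1-y)b+(1-c)y(1-b)=(1-c)y+(c-y)b. \tag{1}$$

By a *bounded proper distortion* we mean a function

$$d_\mu(y,a)=\int \ell_c(y,1_{\{a>c\}})\,\mu(dc), \tag{2}$$

where $\mu$ is a measure on $[0,1)$ of finite total mass $|\mu|$. Any decision problem with a dichotomous outcome and bounded losses takes this form when the action is chosen optimally for the forecast $a$, apart from the treatment of ties and a term depending only on $y$ (Schervish 1989).

Mass $2$ at $c=1/2$ gives the zero-one distortion. Twice Lebesgue measure gives squared error, up to a term depending only on $y$. The logistic distortion $-y\log a-(1-y)\log(1-a)$ corresponds to the infinite measure $dc/(c(1-c))$ and will be treated separately.

Put $\Phi_\mu(p)=\int(p-c)_+\,\mu(dc)$. The regret of the forecast $a$ when the mean is $p$ is

$$\begin{aligned}\rho_\mu(a,p)=d_\mu(p,a)-d_\mu(p,p)&=\int_{[a\wedge p,\,a\vee p)}|c-p|\,\mu(dc)\\&=\Phi_\mu(p)-\Phi_\mu(a)-(p-a)\,\mu[0,a).\end{aligned} \tag{3}$$

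It is convex in $p$ and lies between $0$ and $|\mu|\,|a-p|$. The loss of a function $f$ is

$$r_\mu(f,f^*)=E\,d_\mu(Y,f(X))-E\,d_\mu(Y,f^*(X))=E\,\rho_\mu(f(X),f^*(X)). \tag{4}$$

The risk of an estimator is its expected loss, the expectation including any randomization.

Since $d_\mu$ is affine in $y$, we may replace each $Y_i$ by a Bernoulli variable with mean $Y_i$. We therefore take the response to be in $\{0,1\}$ from now on.

## 3. The Index of Resolvability and the Estimator

Let $\Gamma$ be a nonempty countable list of measurable functions with values in $[0,1]$. The list may depend on $n$. Its complexities satisfy

$$\sum_{f\in\Gamma}e^{-C(f)}\le1. \tag{5}$$

Write $D(q\|p)$ for the relative entropy between Bernoulli distributions. Call $(\Xi,\Pi)$ a *refinement* if both random variables take finitely many values in $[0,1]$ and $E[\Pi\mid\Xi]=\Xi$. The value of $t$ nats of information is

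$$\psi_\mu(t)=\sup\{E\rho_\mu(\Xi,\Pi):\ (\Xi,\Pi)\text{ a refinement},\ E\,D(\Pi\|\Xi)\le t\}. \tag{6}$$

By (3), $E\rho_\mu(\Xi,\Pi)=E\Phi_\mu(\Pi)-E\Phi_\mu(\Xi)$. Mixtures of refinements are refinements, so $\psi_\mu$ is concave. It is nondecreasing and vanishes at zero. These facts and Pinsker's inequality give, for $\tau\ge0$ and $0<t\le1$,

$$\psi_\mu(\tau)\le(1+\tau/t)\psi_\mu(t),\qquad t\,\psi_\mu(1)\le\psi_\mu(t)\le|\mu|\sqrt{t/2}. \tag{7}$$

Taking $\Xi=1/2$ and $\Pi\in\{0,1\}$ shows that $\psi_\mu(1)>0$ whenever $\mu(0,1)>0$. Pinsker's inequality and the refinements $\Xi=1/2$, $\Pi=1/2\pm u$ show that, as $t\to0$, $\psi_\mu(t)\sim\sqrt{t/2}$ for zero-one distortion and $\psi_\mu(t)\sim t/2$ for squared error.

The index of resolvability for the distortion $d_\mu$ is

$$R_{n,\mu}(f^*)=\inf_{f\in\Gamma}\{r_\mu(f,f^*)+\psi_\mu(C(f)/n)\}. \tag{8}$$

**Definition:** Put $m=n+1$ and $\mathcal A=\{j/m^2: m\le j\le m^2-m\}$. We first describe a forecaster who sees inputs $x_1,\dots,x_m$ in advance and then predicts $y_1,\dots,y_m$ in turn, with forecasts $p_i\in\mathcal A$.

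A *panel* $\theta$ consists of an integer $1\le J\le m$, costs $c_1,\dots,c_J\in\{0,1/m^2,\dots,1-1/m^2\}$, a number $\beta\in\{1/m,2/m,\dots,m\}$, and an integer $1\le k\le12m^2$. Let $\nu$ put mass $1/J$ at each $c_j$. For $b\in[0,1]^J$ put $\ell_\theta(y,b)=J^{-1}\sum_j\ell_{c_j}(y,b_j)$.

*Step 1: aggregation within a panel.* An *adviser* is a tuple $(f,h_1,\dots,h_J)$ with $f\in\Gamma$ and $h_j\in\{0,\dots,m\}$. At time $i$ it recommends a vector in $\{0,1\}^J$. The $j$th coordinate is $1$ when $f(x_i)$ is among the $h_j$ largest of $f(x_1),\dots,f(x_m)$, with ties broken by index.

Give each adviser the weight $e^{-C(f)}(m+1)^{-J}e^{-L/\beta}$, where $L$ is its total loss $\ell_\theta$ before time $i$. Let $B$ be the recommendation of an adviser drawn in proportion to these weights, and put

$$M_i(y)=-\beta\log E\,e^{-\ell_\theta(y,B)/\beta}.$$

The panel's action $b_i^\theta$ is the minimizer of $\max_y\{\ell_\theta(y,b)-M_i(y)\}$ over $[0,1]^J$ that has least Euclidean norm.

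*Step 2: merging the panels.* Give the panel the weight $w_\theta=1/(24m^{2J+5})$ and the factor

$$\Lambda_i^\theta(p,y)=\frac{e^{u(p,y)}}{p\,e^{u(p,1)}+(1-p)\,e^{u(p,0)}},\qquad u(p,y)=\frac{d_\nu(y,p)-\ell_\theta(y,b_i^\theta)}{k}. \tag{9}$$

For each $f\in\Gamma$ add two further indices, each of weight $e^{-C(f)}/4$, with factors

$$e^{2(p-y)^2-2(f(x_i)-y)^2}\qquad\text{and}\qquad\frac{f(x_i)^y(1-f(x_i))^{1-y}}{p^y(1-p)^{1-y}}. \tag{10}$$

The weights sum to at most one. Every factor satisfies

$$p\Lambda(p,1)+(1-p)\Lambda(p,0)\le1\quad\text{for all }p\in\mathcal A. \tag{11}$$

For the first factor in (10) this is Hoeffding's lemma, and for the others it is an identity.

At time $i$, average all the factors, with weights proportional to $w\prod_{i'<i}\Lambda_{i'}(p_{i'},y_{i'})$. This average also satisfies (11). Draw $p_i$ from the distribution that Lemma 3 below assigns to it.

*Step 3: the estimator.* Draw $T$ uniformly from $\{1,\dots,m\}$. Given $x$, run the forecaster on the inputs $X_1,\dots,X_{T-1},x,X_T,\dots,X_n$ and the responses $Y_1,\dots,Y_{T-1}$. Put $f_n(x)=p_T$.

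## 4. Bounds on the Statistical Risk

**Convergence Theorem for an Unknown Distortion:** *Assume (5) and $0\le Y\le1$. Let $\mu$ be any finite measure on $[0,1)$, let $f\in\Gamma$, and let $J\ge1$ be an integer. Put $s=(J\log m)/m$. If $\max\{C(f)/m,\,s\}\le t\le1$, then*

$$E\,r_\mu(f_n,f^*)\le r_\mu(f,f^*)+\psi_\mu(t)+200\left\{\sqrt{\frac st}\,\big(\psi_\mu(t)+|\mu|t\big)+\frac{|\mu|\sqrt t}{J}\right\}. \tag{12}$$

*For squared error and logistic distortion, the same estimator satisfies, for every $f\in\Gamma$,*

$$E\,r(f_n,f^*)\le r(f,f^*)+\lambda\,\frac{C(f)+\log16}{m}, \tag{13}$$

*with $\lambda=1/2$ and $\lambda=1$ respectively. There is also a nonrandomized estimator for which all of these bounds hold with the right sides doubled.*

The estimator does not depend on $\mu$, $J$ or $t$. The bounds (13) are of the type given by Chernov and Vovk (2009). They show that a few distortions named in advance can be served at almost no cost. We record two consequences of (12).

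First, put $c_n=2m^{1/3}(\log m)^{2/3}$ and $J=\lceil(m/\log m)^{1/3}\rceil$. Then $s\le c_n/m$ and $1/J\le\sqrt{c_n/m}$. Suppose that $\mu(0,1)>0$ and $\max\{C(f),c_n\}\le C\le m$. Taking $t=C/m$ and using (7), we obtain

$$E\,r_\mu(f_n,f^*)\le r_\mu(f,f^*)+\Big(1+K_\mu\sqrt{c_n/C}\Big)\psi_\mu(C/n), \tag{14}$$

where $K_\mu=200(1+2|\mu|/\psi_\mu(1))$. In particular, if $R_{n,\mu}(f^*)\to0$ and $R_{n,\mu}(f^*)/\psi_\mu(c_n/n)\to\infty$, then

$$E\,r_\mu(f_n,f^*)\le(1+o(1))\,R_{n,\mu}(f^*). \tag{15}$$

To see this, take a near minimizer $f$ in (8), which eventually has $C(f)\le n$. Apply (14) with $C=\max\{C(f),A_nc_n\}$, where $A_n\to\infty$ slowly, and use $\psi_\mu(A_nc_n/n)\le A_n\psi_\mu(c_n/n)$.

Second, for $0\le\alpha\le1$ let $\mathcal M_\alpha$ be the set of measures that give mass at most $l^\alpha$ to every interval of length $l>0$. For these, $|\mu|\le1$ and $\rho_\mu(a,p)\le|a-p|^{1+\alpha}$, so $\psi_\mu(t)\le t^{(1+\alpha)/2}$. Put

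$$s_0=((\log m)/m)^{2/(2+\alpha)},\qquad J=\lceil s_0^{-\alpha/2}\rceil,\qquad t=\max\{C(f)/m,\,2s_0\}.$$

Then (12) gives, with a universal constant $K$, for all $\mu\in\mathcal M_\alpha$ and $f\in\Gamma$,

$$E\,r_\mu(f_n,f^*)\le r_\mu(f,f^*)+K\left(\frac{C(f)}n\right)^{(1+\alpha)/2}+K\left(\frac{\log n}n\right)^{(1+\alpha)/(2+\alpha)}. \tag{16}$$

When $t>1$ this bound is trivial.

**Converse Theorem:** *Let $n\ge2$. In each part the input distribution is known and is uniform on a finite set. Estimators may be randomized and need not take values in the list.*

*(a) For every finite $\mu$ and every $C\ge1$, there is a list of at most $e^C$ functions with the following property. Every estimator $\hat f$, even one that knows $\mu$, has*

$$E\,r_\mu(\hat f,f^*)\ge\Big(1-\frac{8\log n}{\sqrt C}\Big)\psi_\mu(C/n)-\frac{5|\mu|}n \tag{17}$$

*for some $f^*$ on the list.*

*(b) For every $0\le\alpha\le1$, there is a list of two functions with the following property. For every estimator $\hat f$ there are $f^*$, a measure $\mu\in\mathcal M_\alpha$, and a function $f$ on the list, such that*

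$$r_\mu(f,f^*)=0\qquad\text{and}\qquad E\,r_\mu(\hat f,f^*)\ge10^{-6}\,n^{-(1+\alpha)/(2+\alpha)}. \tag{18}$$

*(c) Let $Y$ have three categories, and score a probability forecast by the loss of the action that is optimal for it. There is a list of two forecast functions with the following property. For every estimator there are a distribution and a decision problem, with finitely many actions and losses in $[0,1]$, for which one function on the list has zero regret and the estimator has expected regret at least $1/200$.*

Fix $\mu$ with $\mu(0,1)>0$, and let $C\le n$ and $C/c_n\to\infty$. By (14) and (17), the minimax excess risk over lists of $e^C$ functions is asymptotic to $\psi_\mu(C/n)$, and the single estimator $f_n$ attains it.

Part (b) shows that the last term of (16) is necessary apart from its logarithm. For $\alpha=1$, no bound of order $C/n$ can hold uniformly over $\mathcal M_1$ when $C=o(n^{1/3})$. The approximation error is zero in parts (b) and (c), so a constant factor in front of it would not help.

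## 5. Proofs

Three lemmas used below are stated and proved in Section 5.6.

### 5.1. PROOF OF THE CONVERGENCE THEOREM: INDIVIDUAL SEQUENCES

Both sides of (12) are homogeneous in $\mu$, so assume $|\mu|=1$. Fix a sequence $(x_i,y_i)_{i=1}^m$. In this subsection, expectations refer to the forecaster's randomization. Since $m\ge3$, we have $1/m\le s\le t\le1$ and $J\le m$.

Let $W_i$ be the sum over all indices of $w\prod_{i'\le i}\Lambda_{i'}(p_{i'},y_{i'})$. Then $W_0\le1$, and Lemma 3 gives $EW_m\le(1-1/m)^{-m}\le4$. By Jensen's inequality, an index of weight $w$ satisfies

$$E\sum_{i=1}^m\log\Lambda_i(p_i,y_i)\le\log(4/w). \tag{19}$$

We now decompose $\mu$. Let $Q$ be its quantile function. For $0<z<1$, let $\mu_z$ put mass $1/J$ at each of the points

$$c_j'=Q((j-z)/J),\qquad j=1,\dots,J.$$

Since $Q$ carries Lebesgue measure to $\mu$,

$$d_\mu=\int_0^1d_{\mu_z}\,dz. \tag{20}$$

The preimage under $Q$ of an interval $I$ is an interval of length $\mu(I)$. Hence $|\mu_z(I)-\mu(I)|\le1/J$. By (3), $\rho_\mu(a,p)$ is the integral over $0<v<|a-p|$ of the mass of the interval $\{c\in[a\wedge p,a\vee p):|c-p|>v\}$. It follows that

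$$\rho_{\mu_z}(a,p)\le\rho_\mu(a,p)+|a-p|/J.$$

Fix $z$. Round each $c_j'$ down to a multiple $c_j$ of $1/m^2$, and let $\nu$ be the resulting measure. Then $0\le\Phi_\nu-\Phi_{\mu_z}\le m^{-2}$. By Pinsker's inequality,

$$\psi:=\psi_\nu(t)\le\psi_\mu(t)+\sqrt t/J+m^{-2}. \tag{21}$$

Next we choose a panel with the costs $c_j$. Let $\beta_0$ be the slope of a supporting line of $\psi_\nu$ at $t$. Then

$$0\le\beta_0\le\psi/t\le m,\qquad\sup_{\tau\ge0}\{\psi_\nu(\tau)-\beta_0\tau\}=\psi-\beta_0t.$$

Take $\beta$ on its grid with $\beta_0\le\beta\le\beta_0+1/m$. Put $\gamma=\sqrt{t/s}$ and $k=\lceil\gamma(8\psi/t+4)\rceil$. Since $1\le\gamma\le\sqrt m$, we have $k\le12m^2$. These choices define a panel $\theta$.

Some adviser built from $f$ recommends the vector $a_i=(1_{\{f(x_i)>c_j'\}})_{j\le J}$ at every time $i$. The sum of the $M_i(y_i)$ telescopes, and retaining only this adviser gives

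$$\sum_iM_i(y_i)\le\sum_i\ell_\theta(y_i,a_i)+\beta\{C(f)+J\log(m+1)\}.$$

Lemma 1 gives $\ell_\theta(y_i,b_i^\theta)\le M_i(y_i)+\psi-\beta_0t$. Therefore

$$\begin{aligned}\frac1m\sum_i\{\ell_\theta(y_i,b_i^\theta)-\ell_\theta(y_i,a_i)\}&\le\psi-\beta_0t+(\beta_0+1/m)(t+2s)\\&\le\psi+2(s/t)\psi+3/m.\end{aligned} \tag{22}$$

It remains to compare the forecaster with the panel. By the variational formula for relative entropy, $k$ times the logarithm of the denominator in (9) equals

$$\max_q\{d_\nu(q,p)-\ell_\theta(q,b_i^\theta)-kD(q\|p)\}.$$

Since $\ell_\theta(q,b)\ge d_\nu(q,q)$ for every $b$, this is at most $\max_q\{\rho_\nu(p,q)-kD(q\|p)\}$. By Lemma 2 and the choice of $k$, it is thus at most $2\psi/\gamma$. Also $\log(4/w_\theta)\le12J\log m=12sm$, and $k\le2\gamma(8\psi/t+4)$. Hence (19) gives

$$\frac1mE\sum_i\{d_\nu(y_i,p_i)-\ell_\theta(y_i,b_i^\theta)\}\le\frac{2\psi}\gamma+12sk\le\sqrt{\frac st}\,(194\psi+96t). \tag{23}$$

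For $p\in\mathcal A$, the inequalities $p>c_j$ and $p>c_j'$ are equivalent. By (1), changing a cost by at most $m^{-2}$ changes the difference between the losses of two actions by at most $m^{-2}$. Adding (22) and (23), we find

$$\frac1mE\sum_i\{d_{\mu_z}(y_i,p_i)-d_{\mu_z}(y_i,f(x_i))\}\le\psi+\sqrt{\frac st}\,(196\psi+96t)+\frac3m+\frac1{m^2}.$$

Insert (21), and use $1/m\le\sqrt{st}$ and $m\ge3$. The resulting bound does not depend on $z$. Integrating by (20) yields

$$\frac1mE\sum_i\{d_\mu(y_i,p_i)-d_\mu(y_i,f(x_i))\}\le\psi_\mu(t)+200\left\{\sqrt{\frac st}\,(\psi_\mu(t)+t)+\frac{\sqrt t}J\right\}. \tag{24}$$

### 5.2. PROOF OF THE CONVERGENCE THEOREM: INDEPENDENT OBSERVATIONS

Insert a new pair $(X,Y)$ into the sample at position $i$. The result is a sequence of $m$ independent and identically distributed pairs. On the event $T=i$, the value $f_n(X)$ is the $i$th forecast for this sequence, which uses only earlier responses. Consequently

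$$E\,d_\mu(Y,f_n(X))=\frac1m\sum_{i=1}^mE\,d_\mu(Y_i,p_i),$$

where on the right the forecaster is run on $m$ independent pairs. Averaging (24) over these pairs proves (12). Applying (19) to the two factors in (10), and averaging in the same way, proves (13).

Let $\tilde f_n(x)$ be the smallest median of $f_n(x)$ given the original sample. Suppose that $1_{\{\tilde f_n(x)>c\}}\ne1_{\{f^*(x)>c\}}$. Then the same holds for $f_n(x)$ with conditional probability at least $1/2$. By the integral in (3), the risk of $\tilde f_n$ is at most twice that of $f_n$ for every $\mu$, including the logistic one. This proves the Convergence Theorem.

### 5.3. PROOF OF THE CONVERSE: A KNOWN DISTORTION

We use random coding and the strong converse argument of Wolfowitz (1957). We may assume that $|\mu|=1$ and $\varepsilon=8(\log n)/\sqrt C<1$. By concavity there is a refinement with

$$E\,D(\Pi\|\Xi)\le(1-\varepsilon)C/n,\qquad E\rho_\mu(\Xi,\Pi)\ge(1-\varepsilon)\psi_\mu(C/n)-1/n.$$

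Replace $\Pi$ by $\Xi$ wherever $\min\{\Xi,1-\Xi\}<1/n$. This lowers $E\rho_\mu$ by at most $2/n$, because $E[\,|\Pi-\Xi|\mid\Xi]\le2\min\{\Xi,1-\Xi\}$. It does not increase $I=E\,D(\Pi\|\Xi)$.

Let $X$ be uniform on $n^3$ points and let $N=\lfloor e^C\rfloor$. Independently for each $x$, draw $\Xi_x$ from the law of $\Xi$. Then draw $f_1(x),\dots,f_N(x)$ independently from the law of $\Pi$ given $\Xi=\Xi_x$. Reveal this table to the statistician. Let $f^*=f_\kappa$, where $\kappa$ is uniform on $\{1,\dots,N\}$.

Condition on $X_1,\dots,X_n,X$ being distinct, which has probability at least $1-1/n$. Let $Z_i$ be the log-likelihood ratio of $Y_i$ under $f^*(X_i)$ against $\Xi_{X_i}$. The $Z_i$ are independent, have mean $I$, and are at most $\log n$. The elementary inequality

$$u\log^2u\le(2+\log_+u)(u\log u-u+1)$$

gives $EZ_i^2\le(2+\log n)I$.

Bernstein's inequality states that, for independent $Z_i\le b$ with $\sum EZ_i^2\le v$, the sum exceeds its mean by more than $\sqrt{2vh}+bh/3$ with probability at most $e^{-h}$ (Boucheron, Lugosi and Massart 2013, Chapter 2). With $h=2\log n$ and our choice of $\varepsilon$, it gives

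$$P\Big\{\sum_iZ_i>\log N-2\log n\Big\}\le n^{-2}.$$

On the complementary event, the likelihood under $f_\kappa$ is at most $N/n^2$ times the likelihood under the $\Xi_{X_i}$. Summing over the $N$ disjoint decision regions of any rule for identifying $\kappa$, we see that the rule succeeds with probability at most $2/n^2$ in all. The posterior probabilities $v_1,\dots,v_N$ of $\kappa$ therefore satisfy

$$E\sum_jv_j^2\le E\max_jv_j\le2/n^2.$$

These probabilities are independent of the entries of the table at $X$. Hence the posterior mean $\hat\Pi=\sum_jv_jf_j(X)$ has $E|\hat\Pi-\Xi_X|\le1/n$. By (3), and since $\Phi_\mu$ is Lipschitz with constant one, every estimator has

$$E\rho_\mu(\hat f(X),f^*(X))\ge E\Phi_\mu(f^*(X))-E\Phi_\mu(\hat\Pi)\ge E\rho_\mu(\Xi,\Pi)-1/n.$$

Removing the conditioning costs at most a further $1/n$. So for some table the Bayes risk is at least the right side of (17), which proves (a).

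### 5.4. PROOF OF THE CONVERSE: AN UNKNOWN DISTORTION

We use the hypercube method of Assouad (1983), with a distortion that depends on the vertex. Put

$$\delta=n^{-1/(2+\alpha)}/32,\qquad L=\lceil\delta^{-\alpha}/8\rceil\le1/(4\delta).$$

Divide $[1/4,3/4)$ into $L$ equal blocks with centers $c_j$. The intervals $I_j=[c_j-\delta,c_j+\delta)$ lie in their respective blocks. Let $\mu_0$ have density $h=\delta^{\alpha-1}/9$ on their union and zero elsewhere.

An interval of length $l\le\delta$ has mass at most $hl\le l^\alpha$. An interval of length $\delta<l\le1$ meets at most $2Ll+2$ blocks. Since $L\delta^\alpha\le9/8$, its mass is at most

$$2\delta h(2Ll+2)\le(4.5\,l+4\delta^\alpha)/9\le l^\alpha.$$

Thus $\mu_0$ and all its restrictions belong to $\mathcal M_\alpha$.

Let $X$ be uniform on $\{1,\dots,L\}$, and let the list consist of the two functions $f_\pm(j)=c_j\pm\delta$. For $\sigma\in\{-1,1\}^L$ put $f^*(j)=c_j+\sigma_j\delta$. Let $\mu_\sigma^\pm$ be the restriction of $\mu_0$ to the intervals $I_j$ with $\sigma_j=\pm1$. Wherever $f_+$ differs from $f^*$, the interval between them has no mass under $\mu_\sigma^+$. So $f_+$ has zero loss under $\mu_\sigma^+$, and likewise $f_-$ under $\mu_\sigma^-$.

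If two sign vectors differ in one coordinate, the relative entropy between the laws of the sample is at most

$$\frac nL\cdot\frac{(2\delta)^2}{3/16}\le\frac{512}3\,n\delta^{2+\alpha}\le\frac16.$$

Let $\sigma$ be uniform. By Pinsker's inequality, the rule that guesses $\sigma_j=1$ when $\hat f(j)>c_j$ errs with probability at least $1/3$. When it errs, $\rho_{\mu_0}(\hat f(j),f^*(j))\ge h\delta^2/2$. The average risk under $\mu_0$ is therefore at least $h\delta^2/6$.

Since $\mu_0=\mu_\sigma^+ +\mu_\sigma^-$, there is a $\sigma$ for which the risk under one of these two measures is at least $h\delta^2/12=\delta^{1+\alpha}/108$. This proves (b).

### 5.5. PROOF OF THE CONVERSE: THREE CATEGORIES

Identify the probability vectors with the points $v$ of an equilateral triangle whose inscribed circle is the unit circle. Its vertices have norm $2$. Let $u_1,\dots,u_L$ be equally spaced unit vectors, with $L=24n$, and let $X$ be uniform on the odd indices. The list consists of the functions $f_a(x)=au_x$ for $a=0.4$ and $a=0.6$.

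Let $\sigma_x=1$ for even $x$, and let the $\sigma_x$ be independent random signs for odd $x$. The true probability vector at $x$ is $(1/2+\sigma_x/4)u_x$.

Fix $0<\varepsilon<\min\{0.01,\ 0.4(1-\cos(2\pi/L))\}$. The decision problem $(\sigma,a)$ has a null action with payoff zero. For each $z$ with $\sigma_z=1$, it also has an action with expected payoff $\langle u_z,v\rangle-a+\varepsilon$. The loss is $(2-\text{payoff})/5$, which lies in $[0,1]$ at the three vertices.

In problem $(\sigma,a)$, the forecast $f_a(x)$ selects action $x$ if $\sigma_x=1$, and the null action otherwise. These choices are optimal for the true probabilities, so $f_a$ has zero regret.

With probability at least $11/12$, the new input $X$ does not occur in the sample. Given this event, the estimator's forecast $v$ is independent of $\sigma_X$. There are two cases.

If $|v|<0.55$, the null action is selected in problem $(\sigma,0.6)$. This forgoes a payoff of at least $0.15$ when $\sigma_X=1$.

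If $|v|\ge0.55$, some even $z$ has $\langle u_z,v\rangle\ge0.55\cos(\pi/12)>0.4$. So a non-null action is selected in problem $(\sigma,0.4)$. Its true payoff is at most $-0.14$ when $\sigma_X=-1$.

Averaged over $\sigma$, the expected regrets in the two problems thus sum to at least

$$\frac{11}{12}\cdot\frac12\cdot\frac{0.14}5>\frac1{100}.$$

One of them is at least $1/200$ for some $\sigma$, which proves (c).

### 5.6. THREE LEMMAS

**Lemma 1:** *Let $\theta$ be a panel and $B$ a random vector in $\{0,1\}^J$. Put $M(y)=-\beta\log E\,e^{-\ell_\theta(y,B)/\beta}$. There is $b\in[0,1]^J$ such that, for $y=0,1$,*

$$\ell_\theta(y,b)\le M(y)+\sup_{\tau\ge0}\{\psi_\nu(\tau)-\beta\tau\}.$$

**Proof:** We have $\min_b\ell_\theta(p,b)=d_\nu(p,p)$. By the minimax theorem, it suffices to bound $d_\nu(p,p)-EM(Y)$ when $Y$ is Bernoulli with an arbitrary mean $p$.

Let $\pi$ be the law of $B$. Given $Y=y$, draw $B'$ from the law $\pi_y$ proportional to $e^{-\ell_\theta(y,\cdot)/\beta}\pi$. Put $\Pi=E[Y\mid B']$. Then

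$$EM(Y)=E\,\ell_\theta(Y,B')+\beta\,E\,D(\pi_Y\|\pi)\ge E\,d_\nu(\Pi,\Pi)+\beta\,E\,D(\Pi\|p).$$

Here we used the fact that $E\,D(\pi_Y\|\pi)$ is at least the mutual information of $Y$ and $B'$, which equals $E\,D(\Pi\|p)$. Since $d_\nu(p,p)=E\,d_\nu(\Pi,p)$, we obtain

$$d_\nu(p,p)-EM(Y)\le E\rho_\nu(p,\Pi)-\beta\,E\,D(\Pi\|p).$$

The pair $(p,\Pi)$ is a refinement, so the claim follows from (6). ∎

**Lemma 2:** *Let $|\nu|=1$, $\gamma\ge1$ and $0<t\le1$. For $0<p<1$ and $0\le q\le1$,*

$$\rho_\nu(p,q)\le\frac{2\psi_\nu(t)}\gamma+\gamma\Big(\frac{8\psi_\nu(t)}t+4\Big)D(q\|p).$$

**Proof:** Put $v=p(1-p)$, $z=q-p$ and $D=D(q\|p)$. Between $p$ and $q$ we have $x(1-x)\le v+|z|$, so

$$D=\int_p^q\frac{q-x}{x(1-x)}\,dx\ge\frac{z^2}{2(v+|z|)}.$$

If $\gamma|z|>v$, then $D\ge|z|/(4\gamma)$, and $\rho_\nu(p,q)\le|z|\le4\gamma D$.

Otherwise let $\Pi=p\pm\gamma z$ with equal probabilities. Then $(p,\Pi)$ is a refinement, and $E\,D(\Pi\|p)\le\gamma^2z^2/v\le4\gamma^2D$. By the convexity of $\rho_\nu(p,\cdot)$,

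$$\rho_\nu(p,q)\le\frac1\gamma\rho_\nu(p,p+\gamma z)\le\frac2\gamma E\rho_\nu(p,\Pi)\le\frac2\gamma\psi_\nu(4\gamma^2D).$$

The first inequality in (7) finishes the proof. ∎

**Lemma 3:** *If $\Lambda\ge0$ satisfies (11), there is a random $P$, supported on at most two adjacent points of $\mathcal A$, such that $E\Lambda(P,y)\le(1-1/m)^{-1}$ for $y=0,1$.*

**Proof:** Put $\Delta(p)=\Lambda(p,1)-\Lambda(p,0)$. If $\Delta(1/m)\le0$, take $P=1/m$. Then $\Lambda(P,1)\le\Lambda(P,0)\le(1-1/m)^{-1}$ by (11). Failing that, if $\Delta(1-1/m)\ge0$, take $P=1-1/m$ and argue symmetrically.

In the remaining case, take the first adjacent points $p<p'$ with $\Delta(p)>0\ge\Delta(p')$. Mix them so that $E\Delta(P)=0$. The two numbers $E\Lambda(P,y)$ then have the common value $E\{p\Lambda(P,1)+(1-p)\Lambda(P,0)\}$. By (11), this is at most $(1-p)/(1-p')\le1+1/m\le(1-1/m)^{-1}$. ∎

## 6. References

Abernethy, J., Agarwal, A., Bartlett, P. L. and Rakhlin, A. (2009) "A stochastic view of optimal regret through minimax duality," *Proc. Conference on Learning Theory.*

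Assouad, P. (1983) "Deux remarques sur l'estimation," *C. R. Acad. Sci. Paris*, **296**, 1021-1024.

Audibert, J.-Y. (2009) "Fast learning rates in statistical inference through aggregation," *Ann. Statist.*, **37**, 1591-1646.

Barron, A. R. (1991) "Complexity regularization with application to artificial neural networks," *Nonparametric Functional Estimation and Related Topics*, G. Roussas, editor, Kluwer, 561-576.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*, Oxford University Press.

Chernov, A. and Vovk, V. (2009) "Prediction with expert evaluators' advice," *Proc. Algorithmic Learning Theory.*

Foster, D. P. (1999) "A proof of calibration via Blackwell's approachability theorem," *Games Econom. Behav.*, **29**, 73-78.

Frongillo, R., Luo, H., Mehta, N. A. and Schneider, J. (2026) "Toward simultaneously optimal regret in U-calibration," preprint.

Gibbs, I. and Tibshirani, R. J. (2025) "Sample-efficient omniprediction for proper losses," preprint.

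Gopalan, P., Kalai, A. T., Reingold, O., Sharan, V. and Wieder, U. (2022) "Omnipredictors," *Proc. Innovations in Theoretical Computer Science.*

Haussler, D., Kivinen, J. and Warmuth, M. K. (1998) "Sequential prediction of individual sequences under general loss functions," *IEEE Trans. Inform. Theory*, **44**, 1906-1925.

Kakade, S. and Kalai, A. T. (2005) "From batch to transductive online learning," *Advances in Neural Information Processing Systems 18.*

Kleinberg, R., Paes Leme, R., Schneider, J. and Teng, Y. (2023) "U-calibration: forecasting for an unknown agent," *Proc. Conference on Learning Theory.*

Kotłowski, W., Koolen, W. M. and Malek, A. (2016) "Online isotonic regression," *Proc. Conference on Learning Theory.*

Luo, H., Senapati, S. and Sharan, V. (2025) "Simultaneous swap regret minimization via KL-calibration," preprint.

Okoroafor, P., Kleinberg, R. and Kim, M. P. (2025) "Near-optimal algorithms for omniprediction," *Proc. Symposium on Foundations of Computer Science.*

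Schervish, M. J. (1989) "A general method for comparing probability assessors," *Ann. Statist.*, **17**, 1856-1879.

Stratonovich, R. L. (1965) "On value of information," *Izv. Akad. Nauk SSSR, Tekhn. Kibernet.*, **5**, 3-12.

Vovk, V. (1998) "A game of prediction with expert advice," *J. Comput. System Sci.*, **56**, 153-173.

Vovk, V., Takemura, A. and Shafer, G. (2005) "Defensive forecasting," *Proc. Artificial Intelligence and Statistics.*

Wolfowitz, J. (1957) "The coding of messages subject to chance errors," *Illinois J. Math.*, **1**, 591-606.
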